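# Optimal convergence rates for deterministic matrix–vector methods in hard margin support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative updates of Sha, Saul and Lee train a hard margin support vector machine by multiplying vectors by the positive and negative parts of the signed kernel matrix. We determine, up to universal constants, the best worst-case rate of any deterministic method built on such products. We consider hyperplanes through the origin and $N$ examples in the unit ball of a feature space of unrestricted dimension, and we count only products. After $t$ products, with $t$ at most a small constant times $N$, the optimal error in the margin is of order
$$\rho=t^{-3/2}\min\{t,\log(N/t)\}.$$
Both bounds are new, and together they close the logarithmic gap between the best previous results. The same quantity governs the error in the loss and the safe removal of non-support vectors. Consider the examples whose coefficients, by the local analysis of Sha, Saul and Lee, decay on a time scale of at most $T$. Any one of them can be safely removed after $O((T\log N)^{2/3})$ products, while the best deterministic bound independent of $N$ is of order $T^2$.

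## 1 Introduction

Training a support vector machine (SVM) means solving a quadratic program with one nonnegative variable per example. When the kernel matrix is too large to factor, a natural unit of work is its product with a vector. The M³ algorithm of Sha, Saul and Lee [12] is a simple method of this kind. It splits the signed kernel matrix as $A=A^+-A^-$ and rescales all the coefficients $\alpha$ using only $A^+\alpha$ and $A^-\alpha$.

Their analysis gives one quantitative rate. Suppose that an example of length $\ell_i$ lies at distance $d_i$ from the optimal hyperplane, that the margin is $d<d_i$, and that the longest example has length $\ell$. With the other coefficients held at the optimum, each update asymptotically multiplies its coefficient by at most $[1+1/(2T_i)]^{-1}$, where
$$T_i=\frac{\ell_i\,\ell}{(d_i-d)\,d}. \tag{1}$$
This time scale does not involve the number of examples $N$, and the authors suggest exploiting the decay to prune the training set. We ask how fast any method with the same access to the data can train and prune, and what it costs to have a guarantee free of $N$.

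Earlier work has mostly concerned the margin. For data in the unit ball, Gilbert's method [3, 5] finds it to accuracy $\epsilon$ with $O(\epsilon^{-2})$ products. Accelerated methods [11, 13] need $O(\sqrt{\log N}/\epsilon)$. Karmarkar, O'Carroll and Sidford [7] reduced this to $\epsilon^{-2/3}$ times a polylogarithm of $N$, $1/\epsilon$ and the feature dimension $D$. Kornowski and Shamir [8] proved that deterministic methods need $\Omega(\epsilon^{-2/3}\log^{-1/3}(ND))$ products. They also proved a bound of $\Omega(\epsilon^{-2})$, but only for methods that cannot form arbitrary linear combinations of the examples in one step. These results leave open whether the complexity must grow with $N$ at all.

In this paper we show that, for small $\epsilon$, large $N$ and unrestricted dimension, the deterministic complexity is within universal constant factors of
$$Q(\epsilon,N)=\min\left\{N,\ \ \epsilon^{-2},\ \ \left(\frac{\log(2+N\epsilon^{2/3})}{\epsilon}\right)^{2/3}\right\}. \tag{2}$$
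In particular, the classical $\epsilon^{-2}$ is the best deterministic bound that is independent of $N$. The lower bounds allow products with $A^+$ and $A^-$ separately, so they cover M³. The upper bound uses only products with $A$. We also show that safe pruning of an example with $T_i\le T$ has deterministic complexity of order $Q(1/T,N)$.

## 2 Nonnegative quadratic programming

We start with quadratic programming over the probability simplex $\Delta\subset\mathbb R^N$. Let $Z$ have columns $z_1,\dots,z_N\in\mathbb R^D$, known to have length at most one, and let $A=Z^TZ$. The problem is to minimize $p^TAp=\|Zp\|^2$ over $p\in\Delta$.

Let $u^*$ be the point of the convex hull of the $z_j$ nearest to the origin, and let $d=\|u^*\|$. Then $\langle z_j,u^*\rangle\ge d^2$ for all $j$. Write $\mu(w)=\min_j\langle z_j,w\rangle$, and define the duality gap
$$G(w,p)=\|w\|^2-2\mu(w)+\|Zp\|^2 .$$
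Since $\mu(w)\le\langle u^*,w\rangle$, we have
$$G(w,p)\ \ge\ \|w-u^*\|^2+\big(\|Zp\|^2-d^2\big), \tag{3}$$
and both terms on the right are nonnegative.

### 2.1 Passes over the data

Let $A^+$ and $A^-$ be the entrywise positive and negative parts of $A$. In one *pass*, an algorithm chooses $v\in\mathbb R^N$ and $w\in\mathbb R^D$ and receives
$$A^+v,\qquad A^-v,\qquad Zv,\qquad Z^Tw .$$
It has no other access to the data. Computation between passes is exact and free.

One pass suffices for an M³ update, a gradient, or a column of the kernel matrix. The *two-sided query* of [7, 8] returns only $(Zv,Z^Tw)$. A pass contains such a query, and a product $Av$ costs two of them. Our results therefore hold in that model as well.

Throughout, $c$ and $C$ are positive universal constants whose values may change, logarithms are natural, and
$$1\le t\le 10^{-7}N,\qquad \rho=t^{-3/2}\min\{t,\log(N/t)\}. \tag{4}$$
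The restriction on $t$ costs only a constant factor in pass counts, since $N$ passes reveal $A$. We have not optimized constants.

### 2.2 Exponential weights

Our algorithm maintains the subspace $S$ spanned by the vectors $Zv$ for which it has requested $Av$. Let $P$ be the orthogonal projection onto $S$. The answers so far determine $\|w\|$ and every $\langle z_j,w\rangle$ for $w\in S$, and hence every $\|Pz_j\|$. The algorithm also keeps a set $J$ of indices with $z_j\in S$. Initially $S=\{0\}$ and $J$ is empty.

It runs in epochs $n=2,4,8,\dots$, with $n\le N$. Epoch $n$ has $176n$ steps and uses the parameters
$$\Lambda=\log(eN/n),\qquad \tau=\Lambda/n^3,\qquad \omega=\Lambda/n .$$
For $w\in S$ and $\theta\in\mathbb R$, define slacks and weights by
$$\xi_j=\theta+\langle z_j,w\rangle,\qquad 
\pi_j=\omega\exp\left(-\frac{\xi_j}{\tau}+\frac{1-\|Pz_j\|^2}{4}\right)\quad(j\notin J), \tag{5}$$
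with $\pi_j=0$ for $j\in J$. Each step solves the convex program
$$V=\min\Big\{\tfrac12\|w\|^2+\theta+\tau\sum_j\pi_j\ :\ w\in S,\ \theta\in\mathbb R,\ \xi_j\ge0\text{ for all }j\Big\}, \tag{6}$$
which requires no new product. Let $\lambda_j\ge0$ be the multipliers of the constraints, and let $\delta_j$ be the $j$th coordinate vector. The step then requests one product:

1. If some $j\notin J$ has $\xi_j<\tau/2$, request $A\delta_j$ and add $j$ to $J$.
2. Otherwise request $Aq$, where $q=\pi+\lambda$.

Every requested vector turns out to lie in $\Delta$. The output is the minimizer $w$ of (6) after the last step, together with a convex combination $p$ of the requested vectors that minimizes $\|Zp\|$.

**Theorem 1** *In the range (4), a deterministic algorithm using at most $t$ products with $A$ finds $w$ and $p\in\Delta$ with $G(w,p)\le C\rho^2$. It also determines $\|w\|$, $\|Zp\|$ and all $\langle z_j,w\rangle$.*

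The proof is in Appendix A. We use Gilbert's method for small $t$ and the algorithm above otherwise.

The second term in the exponent of (5) gives extra weight to examples that are still poorly known. This weight is released as $S$ grows, and it pays for the curvature of the exponential. Second-order corrections of this kind come from online learning [2, 14]. Reoptimization over all past directions is used in [9, 15], and [7] also charges products to what they reveal about the matrix.

### 2.3 Indistinguishable problems

All our lower bounds come from the following construction.

**Theorem 2** *Let $m,s\ge1$ be integers, let $n=ms$, and let $M\ge64\cdot32^s n$ be an integer. Consider a deterministic algorithm that makes at most $n$ two-sided queries to a matrix with $2M$ columns in the unit ball of $\mathbb R^{2n+1}$. There are two such matrices, $H^0$ and $H^1$, on which it receives identical answers. The convex hull of the columns of $H^0$ contains the origin, while that of $H^1$ lies at distance at least*
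$$\eta=\frac{s}{48\,n\sqrt{n+1}}$$
*from the origin.*

The proof is in Appendix B. We use the telescoping matrices of Kornowski and Shamir [8], which are built from differences of successive vectors chosen orthogonal to the queries. Their vectors are fresh Gaussians, so every example pays in length at every round. We instead keep a shrinking set of coordinates equal to one for $s$ consecutive rounds. Such a run costs only a bounded amount of length, and the set roughly halves at each round. This gains a factor $s$, which can be as large as a constant times $\min\{n,\log(M/n)\}$.

## 3 Support vector machines

Given feature vectors $x_j$ with labels $y_j=\pm1$, put $z_j=y_jx_j$, so that $A_{jk}=y_jy_kK(x_j,x_k)$. As in [12], hyperplanes pass through the origin. We take the known bound on the lengths to be $\ell=1$.

The maximum margin is $d=\max_{\|w\|\le1}\mu(w)$. When $d>0$, the optimal hyperplane has normal $u^*$, and $d_i=\langle z_i,u^*\rangle/d$. The loss is
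$$L(\alpha)=\tfrac12\alpha^TA\alpha-\sum_j\alpha_j,\qquad \alpha\ge0 .$$
Its minimum along the ray through $p\in\Delta$ is $-1/(2\|Zp\|^2)$, so its overall minimum is $L^*=-1/(2d^2)$.

### 3.1 Convergence of the margin and the loss

An algorithm may return a normal vector either explicitly or as a linear combination of the examples.

**Theorem 3** *In the range (4), the following hold for $N$ examples in the unit ball, in any dimension $D\ge12t+4$.*

*(a) A deterministic algorithm with $t$ passes returns $\hat w$ with $\|\hat w\|\le1$ and $\mu(\hat w)\ge d-C\rho$. If $d>0$, it also returns $\alpha\ge0$ with*
$$\frac{L(\alpha)-L^*}{|L^*|}\le C\min\{1,\rho^2/d^2\}.$$

*(b) Every deterministic algorithm with $t$ passes fails to find a separating hyperplane on some data set of margin at least $c\rho$.*

*(c) For every deterministic algorithm with $t$ passes that returns $\alpha\ge0$, and every $d\in(0,1/4]$, there is a data set of margin $d$ on which*
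$$\frac{L(\alpha)-L^*}{|L^*|}\ge c\min\{1,\rho^2/d^2\}.$$

The proof is in Appendix C. Solving for $t$ shows that accuracy $\epsilon$ in the margin takes $\Theta(Q(\epsilon,N))$ passes, for all $\epsilon\le c$ and $N\ge C$.

The loss has two regimes. During the first $\log N$ or so passes, no deterministic method has a better worst-case order than Gilbert's $\min\{1,1/(d^2t)\}$. Afterwards the optimal order is $\min\{1,\log^2(N/t)/(d^2t^3)\}$.

### 3.2 Pruning of non-support vectors

A pruning algorithm is given an index $i$ and either keeps or discards $x_i$. Call it *safe* if, on separable data, it discards $x_i$ only when doing so leaves the maximum margin hyperplane unchanged.

**Theorem 4** *Under the assumptions of Theorem 3, the following hold for separable data.*

*(a) A safe deterministic algorithm with $t+1$ passes discards $x_i$ whenever $d_i>d$ and $T_i\le c/\rho$.*

*(b) Every safe deterministic algorithm with $t$ passes keeps $x_i$ on some data set with $\ell_i=1$, $d_i=2d$ and $T_i\le C/\rho$.*

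The proof is in Appendix C. Part (a) combines Theorem 1 with a standard screening test of the type studied in [4, 6, 10].

Thus the ratio (1), which arose from a local analysis of one update rule, determines the worst-case cost of safe pruning for all deterministic methods in this model. For large $T$ and $N$, handling every case with $T_i\le T$ takes $\Theta(Q(1/T,N))$ passes. This is smaller in order than $T$ when $\log N=o(\sqrt T)$, and it reaches order $T^2$ when $\log N\ge T^2$. The local time scale of [12] therefore cannot be turned into a deterministic guarantee of safe pruning in $O(T)$ passes for all $N$.

## 4 Conclusion

We have determined, up to constants, the deterministic pass complexity of maximizing the margin, minimizing the loss and pruning an example in hard margin SVMs. All three are governed by the rate $\rho$.

Our algorithm has large constants and solves an auxiliary convex program exactly at each step, so we make no claim about its running time. The lower bounds apply to M³ but do not determine its own rate. We also leave open whether randomization can improve the dependence on $N$.

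## A Proof of Theorem 1

**Optimality conditions.** The constraints in (6) are affine and imply $\theta\ge-\|w\|$. Hence the minimum is attained and multipliers exist. Stationarity in $\theta$ and $w$, together with complementary slackness, gives
$$q=\pi+\lambda\in\Delta,\qquad w=PZq,\qquad \lambda_j\xi_j=0 .$$
Therefore $\sum_j\pi_j\xi_j=\sum_jq_j\xi_j=\theta+\|w\|^2$. By (5), $\xi_j/\tau\le\frac14+\log(\omega/\pi_j)$ for $j\notin J$. It follows that
$$V+\tfrac12\|w\|^2\le\tau\sum_{j\notin J}\pi_j\Big(\tfrac54+\log\frac{\omega}{\pi_j}\Big)\le\tau\Big(\tfrac54+\log(1+\omega N)\Big).$$
The last step is Jensen's inequality, with the missing mass $1-\sum_j\pi_j$ placed on the value $1$. Since $\Lambda\ge1$, we have $1+\omega N=1+\Lambda e^{\Lambda-1}\le2e^{2\Lambda-2}$. Thus
$$V\le-\tfrac12\|w\|^2+2\tau\Lambda . \tag{7}$$

**A potential.** Fix a complete run and let $u=Zp$, where $p$ is its output. By the choice of $p$, every vector $v$ requested during the run satisfies $\langle Zv,u\rangle\ge\|u\|^2$. At each step define
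$$E=V+\tfrac12\|u\|^2+\tfrac12\|u-Pu\|^2 .$$
Enlarging $S$ or $J$ cannot increase $E$. Neither can starting a new epoch, because $\tau$ and $\omega$ decrease and the slacks are nonnegative. Also $\theta\ge-\mu(w)$, so the output satisfies $G(w,p)\le2E$.

Put $E_n=4\tau\Lambda=4\Lambda^2/n^3$. We claim that a step of epoch $n$ taken while $E>E_n$ lowers $E$ by at least
$$\frac{\Lambda^2}{2n^4}=\frac{E_n}{8n}. \tag{8}$$

**Steps of the first kind.** Keep $w$ and $\theta$ fixed. The term $\tau\pi_j\ge\tau\omega e^{-1/2}\ge\Lambda^2/(2n^4)$ disappears from (6), and no other term increases. This gives (8).

**Steps of the second kind.** Using (7) and $w\in S$,
$$\langle Zq-w,u\rangle\ge\|u\|^2-\langle w,u\rangle=\tfrac12\|u\|^2-\tfrac12\|w\|^2+\tfrac12\|u-w\|^2\ge E-2\tau\Lambda>2\tau\Lambda .$$
So $Zq=w+rb$, where $r>0$ and $b$ is a unit vector orthogonal to $S$. With $a=\langle b,u\rangle$, we have $ra>2\tau\Lambda$. The step adds $b$ to $S$, which lowers the last term of $E$ by $a^2/2$.

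Let $b_j=\langle z_j,b\rangle\in[-1,1]$. For $j\in J$ we have $b_j=0$. For $j\notin J$ we have $\xi_j\ge\tau/2$, and hence $\lambda_j=0$. Consequently $r=\sum_j\pi_jb_j$, and the point $(w+\tau b/2,\theta)$ is feasible for the new program.

The quantity $\|Pz_j\|^2$ has increased by $b_j^2$. The new weights at this point are therefore
$$\pi_j\exp(-b_j/2-b_j^2/4)\le\pi_j(1-b_j/2),$$
where we used $e^{-x-x^2}\le1-x$ for $|x|\le\frac12$. So $V$ falls by at least $\tau r/2-\tau^2/8$. By the arithmetic–geometric mean inequality, $E$ falls by at least
$$\frac{\tau r}4+\frac{\tau r}4+\frac{a^2}2-\frac{\tau^2}8\ \ge\ \frac32\Big(\frac{\tau ra}{2}\Big)^{2/3}-\frac{\tau^2}8\ \ge\ \frac{3\Lambda^2}{2n^4}-\frac{\Lambda^2}{8n^6}.$$
This again gives (8).

**Counting steps.** We show by induction that epoch $n$ starts with $E\le23E_n$ and ends with $E\le E_n$. For $n=2$, inequality (7) gives $E\le E_2/2+1\le23E_2$ at the start. A later epoch starts with
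$$E\le E_{n/2}\le8(1+\log2)^2E_n\le23E_n .$$
In both cases, (8) shows that $176n$ steps bring $E$ down to $E_n$.

The epochs up to $n$ use at most $352n$ products. For $t\ge704$, take the largest power of two with $352n\le t$. Then $n>t/704$ and $\Lambda\le2\log(N/t)$, so
$$G\le 2E_n\le C\,t^{-3}\log^2(N/t).$$

**Small $t$.** We recall the analysis of Gilbert's method [3, 5]. For an iterate $u_k=Zp_k$, let
$$h_k=\tfrac12(\|u_k\|^2-d^2),\qquad g_k=\|u_k\|^2-\mu(u_k)=\tfrac12G(u_k,p_k).$$
One product determines $g_k$, and $h_k\le g_k\le2$. Moving a fraction $g_k/4$ of the way toward an example that attains $\mu(u_k)$ gives $h_{k+1}\le h_k-g_k^2/8$.

Hence $h_k\le8/k$ and $\sum_{j=k}^{2k-1}g_j^2\le64/k$, so some $j<2k$ has $g_j\le8/k$. Thus $t$ products give $G\le C/t$. We use this method when $t<704$ or $t\le\log(N/t)$, where $1/t\le C\rho^2$. ∎

## B Proof of Theorem 2

**Lemma.** *Let $m,s,n,M$ be as in Theorem 2. Suppose that $v_1,\dots,v_n\in\mathbb R^M$ arrive one at a time, each possibly depending on earlier replies. We can reply to each $v_k$ with a vector $\phi_k\in\mathbb R^M$ so that:*

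*(i) $\phi_k$ is orthogonal to $v_1,\dots,v_k$;*

*(ii) $\sum_{k=0}^{n}(\phi_{k+1}(j)-\phi_k(j))^2\le28$ for every coordinate $j$, where $\phi_0=\phi_{n+1}=0$;*

*(iii) some $x\in\mathbb R^M$ with $\|x\|_1\le8m$ satisfies $\langle x,\phi_k\rangle=1$ for $1\le k\le n$.*

*Proof.* Divide the rounds into $m$ stages of length $s$. Put $B=4^s$ and $\gamma=1/(2sB)$. Each stage will *own* a set of $B$ coordinates, and these sets will be disjoint. The *leak* at coordinate $j$ is the sum of $\phi_k(j)^2$ over past rounds in stages that do not own $j$.

Let $U$ be the span of past replies. We maintain three properties between stages.

- **(I1)** Replies from different stages are orthogonal. Every $\phi$ in the span of one stage's replies has squared norm at most $2\gamma\|\phi\|^2$ outside the set that this stage owns.
- **(I2)** Each stage adds at most $1$ to the total leak, and every coordinate has leak at most $2$.
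- **(I3)** A vector $x=\sum\delta_j-y$ has inner product $1$ with every past reply. Here the sum has one term per completed stage, and $y\in U$.

Initially $x=y=0$.

**Choosing the coordinates.** At the start of a stage, let $W$ be the span of $U$, $x$, the past queries, and those $\delta_j$ whose leak exceeds $1$. There are at most $m-1$ such coordinates, so $\dim W\le3n$. Write $P_W$ and $P_U$ for the orthogonal projections. We keep $U$ and $W$ fixed until the stage ends.

At least $M-mB\ge M/2$ coordinates are not yet owned. Summing over them,
$$\sum_j\|P_W\delta_j\|^2\le3n,\qquad \sum_j\|P_U\delta_j\|^2\le2\gamma n=\frac mB,\qquad \sum_jy(j)^2\le\|y\|^2 .$$
For the middle bound, apply (I1) to an orthonormal basis of $U$ assembled stage by stage.

In each sum, at most $M/8$ terms exceed $8/M$ times the stated bound. Hence at least $M/8\ge B$ unowned coordinates satisfy
$$\|P_W\delta_j\|^2\le\frac{24n}M,\qquad \|P_U\delta_j\|^2\le\frac{2m}M,\qquad |y(j)|\le\frac{3\|y\|}{\sqrt M}. \tag{9}$$
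Let the stage own a set $R$ of $B$ such coordinates.

**Extending vectors from $R$.** Let $F$ be the principal submatrix of $P_W$ on $R$. It is positive semidefinite, with trace at most $24nB/M\le\gamma$, because $sB^2\le32^s$. For $g\in\mathbb R^R$, define
$$\tilde g=(I-P_W)(I-F)^{-1}g,$$
where $(I-F)^{-1}g$ is padded with zeros outside $R$.

This map is linear, $\tilde g$ is orthogonal to $W$, and $\tilde g$ agrees with $g$ on $R$. Moreover,
$$\|\tilde g\|^2=g^T(I-F)^{-1}g\le\frac{\|g\|^2}{1-\gamma}.$$
So the squared norm of $\tilde g$ outside $R$ is at most $2\gamma\|g\|^2$.

**Replying.** Put $R_0=R$. In round $i$ of the stage, consider the vectors $g\in[-1,1]^R$ that vanish outside $R_{i-1}$ and whose extensions are orthogonal to the $i$ queries of this stage. They form a nonempty polytope, symmetric about the origin.

Take a vertex $g$. As in the Beck–Fiala argument [1], at most $i\le s$ of its coordinates in $R_{i-1}$ lie strictly between $-1$ and $1$. Otherwise a nonzero perturbation on those coordinates would preserve all $i$ equations. After replacing $g$ by $-g$ if necessary, the set $R_i=\{j:g(j)=1\}$ satisfies
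$$|R_i|\ge(|R_{i-1}|-s)/2 .$$
Reply with $\tilde g$. This ensures (i). Also $|R_s|+s\ge2^{-s}B=2^s$, so $R_s$ is nonempty.

**Restoring the invariants.** Property (I1) holds because $U\subset W$ and the extension is linear. The stage adds at most $s\cdot2\gamma B=1$ to the total leak. It adds nothing at coordinates whose leak already exceeded $1$, since their coordinate vectors lie in $W$. This gives (I2).

For (I3), choose $j\in R_s$ and set
$$x'=x+\delta_j-P_U\delta_j,\qquad y'=y+P_U\delta_j .$$
Inner products with the old replies are unchanged. Each new reply is orthogonal to $x$ and to $U$, and equals $1$ at $j$, so its inner product with $x'$ is $1$.

**Proof of (iii).** Since $y\in U$, the bounds (9) give
$$\|y'\|^2=\|y\|^2+2y(j)+\|P_U\delta_j\|^2\le\|y\|^2+\frac{6\|y\|}{\sqrt M}+\frac{2m}M .$$
Let $Y$ be the largest value of $\sqrt M\|y\|$ during the construction. Summing over stages gives $Y^2\le6mY+2m^2$, so $Y\le7m$. At the end, $\|x\|_1\le m+\sqrt M\|y\|\le8m$.

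**Proof of (ii).** Split the sequence $(\phi_k(j))_k$ into the part from the stage that owns $j$, if there is one, and the remainder. Apart from zeros before and after, the first part is a run of ones followed by at most one other value in $[-1,1]$. Its squared increments sum to at most $6$.

The remainder has squared norm at most $2$ by (I2), so its squared increments sum to at most $8$. Finally, $(\sqrt6+\sqrt8)^2<28$. ∎

**The matrices.** Put $\beta=1/(8m)$. For orthonormal vectors $e_1,\dots,e_{n+1}$ to be chosen, let $H^1$ have the columns
$$h_j^\pm=\frac16\Big[\beta e_1\pm\sum_{k=1}^n\phi_k(j)(e_{k+1}-e_k)\Big],\qquad 1\le j\le M. \tag{10}$$
Obtain $H^0$ by replacing $e_{n+1}$ with zero. By (ii), all columns have length at most $(\frac18+\sqrt{28})/6<1$.

Let the $k$th query have coefficient vector $(v^+,v^-)$ and feature vector $w_k$. Give $v^+-v^-$ to the lemma to obtain $\phi_k$. Choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $w_1,\dots,w_k$. If the algorithm stops early, continue with zero queries. At the end, choose $e_{n+1}$ orthogonal to all the earlier $e_k$ and $w_k$. Dimension $2n+1$ permits these choices.

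By (i), the terms of (10) with index at least $k$ contribute nothing to the linear combination requested in round $k$. Likewise, $e_k,\dots,e_{n+1}$ contribute nothing to inner products with $w_k$. Each answer is therefore determined by the choices already made, and is the same for $H^0$ and $H^1$.

Every column of $H^1$ has inner product $\beta/6$ with $e_1+\dots+e_{n+1}$. Its convex hull thus lies at distance at least $\beta/(6\sqrt{n+1})=\eta$ from the origin.

By (iii), $\|\beta x\|_1\le1$. Hence there are weights $p_j^\pm\ge0$ that sum to one and satisfy $p_j^+-p_j^-=\beta x(j)$. The corresponding average of (10) telescopes to $\beta e_{n+1}/6$. For $H^0$, this average is zero. ∎

## C Proofs of Theorems 3 and 4

### C.1 Upper bounds

Take $w$ and $p$ from Theorem 1. Put $u=Zp$ and $\zeta=\sqrt{G(w,p)}\le C\rho$.

**Theorem 3(a).** If $\|u\|\le\zeta$, return $\hat w=0$. Otherwise
$$2\mu(w)=\|w\|^2+(\|u\|^2-\zeta^2)>0,$$
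and $\hat w=w/\|w\|$ satisfies $\mu(\hat w)\ge\sqrt{\|u\|^2-\zeta^2}$. In both cases, $\mu(\hat w)\ge\|u\|-\zeta\ge d-\zeta$.

For the loss, return $\alpha=p/\|u\|^2$. By (3), its relative error is $1-d^2/\|u\|^2\le\min\{1,\zeta^2/d^2\}$.

**Theorem 4(a).** Use one more pass to find $\ell_i=\sqrt{A_{ii}}$. Discard $x_i$ if
$$\langle z_i,w\rangle-\ell_i\zeta>\|u\|^2 .$$
By (3), this implies $\langle z_i,u^*\rangle>d^2$. Then $z_i$ has zero weight in every convex representation of $u^*$, so the rule is safe.

Again by (3), the test succeeds whenever $d(d_i-d)>2\ell_i\zeta+\zeta^2$. Suppose that $3\zeta T_i<1$. Then $3\ell_i\zeta<d(d_i-d)\le\ell_i^2$. Hence $\zeta\le\ell_i$, and the test succeeds.

### C.2 Simulating passes

For the lower bounds, set
$$s=\min\{t,\lfloor\tfrac18\log(N/t)\rfloor\},\qquad m=\lceil5t/s\rceil,\qquad M=\lfloor(N-2)/4\rfloor .$$
Then $s\ge1$, $5t\le n\le6t$ and $32^s\le\sqrt{N/t}$. In the range (4), we have $64\cdot32^sn\le384\sqrt{Nt}\le N/5\le M$. So Theorem 2 applies. Since $s\ge\frac1{16}\min\{t,\log(N/t)\}$,
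$$\rho/20000\le\eta\le1/48 .$$

Let $H$ be the unknown matrix, with columns $h_j$. Add three orthonormal directions $f_0,f_1,f_2$, for a total dimension of at most $12t+4$. Fix a known vector $o\in\operatorname{span}(f_0,f_1)$ with $\|o\|\le\frac14$, and form the $4M$ signed examples
$$z_{j,\sigma}=o+\tfrac12h_j+\tfrac34\sigma f_2,\qquad\sigma=\pm1 . \tag{11}$$
They lie in the unit ball. We may add up to two known examples in $\operatorname{span}(f_0,f_1)$. We then repeat one of the examples (11) to reach exactly $N$.

The inner product of $z_{j,\sigma}$ and $z_{k,\sigma'}$ is
$$\|o\|^2+\tfrac14\langle h_j,h_k\rangle+\tfrac9{16}\sigma\sigma',$$
whose sign is $\sigma\sigma'$ regardless of $H$. The rows of $A$ belonging to the added examples do not depend on $H$.

Consider a pass $(v,w)$. Let $v_+$ and $v_-$ collect the coefficients of (11) for the two signs, summed over repeated examples. Let $w_H$ be the component of $w$ in the space containing the $h_j$. The whole answer, including $A^+v$ and $A^-v$, is determined by $Hv_\pm$, $H^THv_\pm$ and $H^Tw_H$. Three two-sided queries supply these:
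$$(v_+,w_H),\qquad(v_-,Hv_+),\qquad(0,Hv_-).$$

Two further queries evaluate the algorithm's output vector and its inner products with all examples. The total is $3t+2\le n$. Theorem 2 therefore gives two data sets, built from $H^0$ and $H^1$, on which the answers, the output and these evaluations all agree.

### C.3 Lower bounds

**Theorem 3(b).** Take $o=0$ and add no known examples. The first data set has the origin in its convex hull, so the output has $\mu\le0$ there. It then has $\mu\le0$ on the second data set as well, whose margin is at least $\eta/2$.

**Theorem 3(c).** Take $o=df_0$ and add no known examples. The first data set has margin exactly $d$, and the second has squared margin at least $d^2+\eta^2/4$. The value $L(\alpha)$ is the same on both, so it is at least $-1/(2d^2+\eta^2/2)$. On the first data set, the relative error is therefore at least
$$\frac{\eta^2}{4d^2+\eta^2}\ge\frac15\min\{1,\eta^2/d^2\}.$$

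**Theorem 4(b).** Put $\kappa=\eta/4$, $d=\sqrt{\kappa/8}$ and $o=df_0+\kappa f_1$. Add the two examples
$$z'=df_0-\kappa f_1,\qquad z_i=2df_0+\sqrt{1-4d^2}\,f_1 .$$
Every example has $f_0$-coordinate at least $d$, so both data sets are separable.

In the first data set, the hull contains $(o+z')/2=df_0$, which must then be $u^*$. Hence $\ell_i=1$, $d_i=2d$ and $T_i=d^{-2}=32/\eta$.

In the second data set, delete $z_i$. Let $a\ge2\kappa$ be the distance from the origin to the hull of the vectors $h_j/2$. If the examples (11) receive total weight $\lambda$, the least possible squared norm of a convex combination is
$$d^2+\kappa^2(2\lambda-1)^2+\lambda^2a^2 .$$
This is minimized at $\lambda=2\kappa^2/(4\kappa^2+a^2)\le\frac14$. The nearest point $u$ thus has $f_0$-coordinate $d$ and $f_1$-coordinate at most $-\kappa/2$. It follows that
$$\langle z_i,u\rangle<2d^2-\kappa/4=0 .$$
The classifier trained without $x_i$ misclassifies it. A safe algorithm must keep $x_i$ on the second data set, and so also keeps it on the first. ∎

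### C.4 The number of passes

It remains to derive (2). Write $Q=Q(\epsilon,N)$ and $\Lambda=\log(2+N\epsilon^{2/3})$.

Suppose that $1\le t\le\lambda Q$ with $\lambda\le10^{-7}$. Then $N/t\ge\max\{10^7,\,N\epsilon^{2/3}\Lambda^{-2/3}\}$, so $\log(N/t)\ge c\Lambda$. Both $t^{-1/2}$ and $t^{-3/2}\log(N/t)$ are then at least $c\lambda^{-1/2}\epsilon$, and hence so is $\rho$.

Conversely, suppose that $t=\lceil\lambda Q\rceil$ with $\lambda\ge2$. If $t>10^{-7}N$, then $N=O(t)$ passes solve the problem exactly. Otherwise $Q$ equals $\epsilon^{-2}$ or $(\Lambda/\epsilon)^{2/3}$, and in the latter case $\log(N/t)\le\Lambda$. Either way, $\rho\le\lambda^{-1/2}\epsilon$.

Take $\lambda$ to be a small constant in the first case and a large constant in the second. Theorem 3 then gives the pass count $\Theta(Q(\epsilon,N))$ for the margin, and Theorem 4 gives $\Theta(Q(1/T,N))$ for pruning. ∎
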